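# A FEASIBLE METHOD WITH OPTIMAL LINEAR RATE AT REGULAR SOLUTIONS OF PROBLEMS WITH HIDDEN INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator may refuse a design that violates a hard constraint and give no further information. We ask how fast a feasible descent method can converge when this is all it learns about the constraints. Consider a $C^3$ problem in $n$ variables and a solution with $a\ge1$ active constraints, at which linear independence, strict complementarity and second order sufficiency hold. Set $D=a(n-a+2)/2$. We give an algorithm, which is not told $a$, whose objective error after $N$ calls is at most $2^{-(1-o(1))N/D}$ whenever its iterates accumulate at such a solution. Conversely, for almost every small affine perturbation of the active constraints, a feasible method converging to the perturbed solution has error at least $2^{-N/D-O(\log N)}$, even if it is randomized and knows the objective. In the same setting, we determine the optimal rate for every proportion of refused calls. The results are asymptotic and assume exact arithmetic.

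**Key words.** constrained optimization, feasible methods, hidden constraints, rate of convergence, engineering design

**AMS(MOS) subject classifications.** 90C30, 90C56, 65K10

## 1. Introduction

Panier and Tits [8] showed that a method for the design problem

$$
\text{(P)}\qquad \min f(x)\ \text{ s.t. } x\in X=\{x\in\mathbb R^n:\ g_j(x)\le0,\ j=1,\dots,m\}
$$

can converge superlinearly while its iterates satisfy

$$
x_k\in X,\qquad f(x_{k+1})\le f(x_k). \tag{1.1}
$$

One of their reasons for insisting on feasibility appears in a footnote: a simulator may decline to run on parameters that are not physically realizable. Their algorithm, however, uses the values and gradients of the $g_j$, including values at points that may be infeasible. What becomes of the rate if the refusals are all that is known about the constraints?

We take the following model. A *call* submits a point $x$. If $x\in X$, the call is *accepted* and $f(x)$ is returned. Otherwise it is *refused*, with no indication of which constraint is violated or by how much. The number $m$ is unknown.

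Such constraints are called hidden [5]. Direct search methods handle them with global convergence guarantees [2], and budgets on failed evaluations have been studied in Bayesian optimization [7]. For convex problems, Lee, Sidford and Vempala [6] combine bisection with finite differences to reach accuracy $\varepsilon$ in $O(n^2\log^{O(1)}(n/\varepsilon))$ calls, for fixed roundness of $X$. Vempala [11] recently proved a lower bound for this model that is nearly quadratic in $n$, as did Kerger [4] for deterministic methods using exact function values. These are worst case results, sharp up to logarithmic factors. To our knowledge, the optimal local rate has not been determined.

In this paper we determine it at every $C^3$ solution satisfying the regularity conditions of [8]. If $a\ge 1$ constraints are active, each bit of accuracy in $f$ costs asymptotically

$$
D=\frac{a(n-a+2)}2 \tag{1.2}
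$$

calls. The upper bound holds whenever our algorithm accumulates at the solution. The lower bound holds for almost every small affine perturbation of the active constraints. Some such qualification is needed, since a method might simply guess the solution of a single problem.

The value (1.2) is not the one suggested by counting answers, the usual argument for comparison based methods [3], [10]. The feasible points within $\varepsilon$ of the optimal value fill a volume of order $\varepsilon^{(n+a)/2}$, so halving this volume at every call would give $(n+a)/2$. But

$$
D-\tfrac12(n+a)=\tfrac12(a-1)(n-a).
$$

Thus the volume count is correct only for one active constraint or at a vertex. The hardest solutions are those with about $n/2$ active constraints, where $D\approx n^2/8$. The reason is that each active constraint must be learned separately: its position to accuracy $\varepsilon$, and its $n-a$ tangential slopes to accuracy $\sqrt\varepsilon$. Product sets of hidden parameters play a similar role in [4].

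To attain (1.2), we eliminate $a$ variables by means of the active constraints, as in reduced gradient methods [1]. Points on the active surface are found by bisection, and Newton steps are taken in the remaining variables. Three difficulties arise. First, no bit may be paid for twice, so each bisection must start from a prediction that accounts for the curvature of the constraints. Second, the active constraints must be identified from the answers alone, at negligible cost. Third, the early predictions may be wrong. A test using $a+1$ calls detects this, and we show that only finitely many restarts result.

Refusals may be cheaper or dearer than completed simulations. We therefore split intervals in a ratio $q:(1-q)$, as in coding with unequal symbol costs [9], and obtain the whole tradeoff between the two kinds of call.

Section 2 states the algorithm and §3 proves global convergence. The rate is established in §4 and shown to be optimal in §5. Some remarks on implementation are collected in §6.

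## 2. The algorithm

We make two standing assumptions.

**H1.** A point $x_0\in X$ is known.

**H2.** The functions $f,g_1,\dots,g_m$ are of class $C^1$.

Logarithms are to base 2. The $e_i$ are coordinate vectors, with $e_0=0$, and $\mathbf 1$ is the vector of ones. Iteration $k$ uses the quantities

$$
r=r_k=1/k,\qquad \eta=\sqrt r,\qquad \tau=\eta^{3/2},\qquad K=\log k,
$$

and the closed ball $\mathcal B_k$ with center $x_k$ and radius $r$. The algorithm may carry a *state* $(y,\hat z,S,\delta)$ from one iteration to the next. When an iteration *fails*, the state is discarded and control passes to Step 5. An attempt to submit a point outside $\mathcal B_k$ is not carried out, and causes failure.

**ALGORITHM B.**

*Parameters.* $q\in(0,1)$, an integer $k_0\ge2$.

*Data.* $x_0\in X$.

*Step 0. Initialization.* Submit $x_0$. Set $k=k_0$ and $x_k=x_0$. There is no state.

*Step 1. Poll.* Submit every point of $x_k+r^4\mathbb Z^n$ that lies in $\mathcal B_k$.

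*Step 2. Identification of the active constraints.*

(i) Find a shortest list of unit vectors $\nu_1,\dots,\nu_a$, $a\le n$, such that each polled point $x_k+rw$ was accepted if $\max_j\langle\nu_j,w\rangle\le-\tau$ and refused if $\max_j\langle\nu_j,w\rangle\ge\tau$. (An empty maximum is $-\infty$.) Fail if there is no such list, or if the list found is empty or linearly dependent.

(ii) For a set $J$ of $a$ coordinates, let $V_J$ be the $a\times a$ matrix whose $j$th row is the restriction of $\nu_j$ to $J$. Keep the last $J$ used if it has $a$ elements and $|\det V_J|$ is at least half the largest possible. Otherwise choose $J$ to maximize $|\det V_J|$.

(iii) Set $V=V_J$ and $p=n-a$. Write points as $x=(y,z)$, where $z\in\mathbb R^a$ collects the coordinates in $J$. In particular, $x_k=(y_k,z_k)$.

*Step 3. Estimation of curvature.*

(i) With $h=\eta^3$ and the procedure LOCATE given below, compute
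$$F_{il}=\mathrm{LOCATE}(y_k+he_i+he_l,\ z_k,\ Kh,\ 5)\in\mathbb R^{a+1},\qquad 0\le i\le l\le p.$$
Define a symmetric bilinear map $Q$ by
$$Q[e_i,e_l]=(F_{il}-F_{0i}-F_{0l}+F_{00})/h^2,\qquad 1\le i\le l\le p.$$

(ii) If there is no state, if $J$ has changed, or if $\delta>Kh$, *restart* by setting
$$y=y_k,\qquad \hat z=F_{00}^z,\qquad Se_i=(F_{0i}^z-F_{00}^z)/h,\qquad \delta=Kh.$$
The superscript $z$ denotes the first $a$ components.

*Step 4. Newton cycles.* Perform the following cycle $2^k$ times.

(i) Compute $F_0=\mathrm{LOCATE}(y,\ \hat z,\ \delta^2/\eta,\ 2)$.

(ii) For $i=1,\dots,p$, compute $F_i=\mathrm{LOCATE}(y+\delta e_i,\ F_0^z+\delta Se_i,\ K\delta^2,\ 1)$.

(iii) Define
$$Ge_i=(F_i-F_0)/\delta-\tfrac\delta2Q[e_i,e_i],\qquad M(d)=F_0+Gd+\tfrac12Q[d,d].$$
Fail unless the last component of $M$ is strictly convex and its minimizer $d$ satisfies $|d|\le2\delta$.

(iv) Replace the state by $\big(y+d,\ M^z(d),\ (M^z)'(d),\ K^2\eta\delta\big)$.

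*Step 5. Update.* Let $x_{k+1}$ be the accepted point with the least value of $f$ so far, the earliest one in case of a tie. Increase $k$ by one and return to Step 1. □

**PROCEDURE LOCATE$(y,\hat z,\Delta,\ell)$.** Here "test $w$" means "submit $(y,\hat z+V^{-1}w)$".

(a) Repeat the following pass $\ell$ times.

- For each $j=1,\dots,a$, start from $[t^-,t^+]=[-2\Delta,2\Delta]$. While $t^+-t^->\eta\Delta/2$, put $t=t^+-q(t^+-t^-)$ and test the vector whose $j$th component is $t$ and whose other components are $-2\Delta$. Set $t^-=t$ on acceptance and $t^+=t$ on refusal. Let $v_j$ be the final $t^-$.
- Replace $\hat z$ by $\hat z+V^{-1}v$ and $\Delta$ by $\eta\Delta$.

(b) Test $w^0=-2\Delta\mathbf 1$ and $w^j=-3\Delta\mathbf 1+5\Delta e_j$, $j=1,\dots,a$. Fail unless $w^0$ is accepted and all the others are refused.

(c) Return $(z,f(y,z))$, where $(y,z)$ is the point submitted for $w^0$. □

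*Remark.* When $p=0$, the objects $y,S,G,Q,d$ are void and a cycle simply refines $\hat z$.

## 3. Global convergence

Each iteration makes finitely many calls. The iterates satisfy (1.1), and $|x_{k+1}-x_k|\le r_k$. We write $I(x)=\{j:g_j(x)=0\}$.

**LEMMA 3.1.** *Let $\hat x\in X$, and let $v$ be a unit vector with $\langle\nabla g_j(\hat x),v\rangle<0$ for $j\in I(\hat x)$. There is $c\in(0,1)$ such that, for all $x\in X$ near $\hat x$ and all small $t>0$, the ball $B(x+tv,ct)$ lies in $X$. If also $\langle\nabla f(\hat x),v\rangle<0$, then $c$ can be chosen so that $f\le f(x)-ct$ on this ball.*

*Proof.* For $c$ small, $|u|\le c$ and $\xi$ near $\hat x$, we have $\langle\nabla g_j(\xi),v+u\rangle\le-c$ for $j\in I(\hat x)$. In the second case the same holds for $f$. Apply the mean value theorem, and note that the other constraints stay negative near $\hat x$. □

**THEOREM 3.2.** *Under H1 and H2, every accumulation point of $\{x_k\}$ at which the active gradients are linearly independent is a Kuhn–Tucker point.*

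*Proof.* Suppose that such a point $\hat x$ is not a Kuhn–Tucker point. Gordan's theorem gives a vector $v$ satisfying both conditions of Lemma 3.1.

Take $t=r_k/2$ in that lemma. If $k$ is large and $x_k$ lies in a suitable fixed ball $B(\hat x,2\rho)$, the ball given by the lemma is contained in $\mathcal B_k$ and has radius greater than $\sqrt n\,r_k^4$. It therefore contains a polled point, and

$$f(x_{k+1})\le f(x_k)-cr_k/2.$$

Since $f(x_k)$ decreases to $f(\hat x)$, the sum of $r_k$ over those $k$ with $x_k\in B(\hat x,2\rho)$ is finite. Choose $k$ so large that the tail of this sum is less than $\rho$, and such that $|x_k-\hat x|<\rho$. Then no later iterate leaves $B(\hat x,2\rho)$. Hence $\sum r_k<\infty$, which is false. □

## 4. Rate of convergence

We now strengthen H2.

**H2′.** The functions $f,g_1,\dots,g_m$ are of class $C^3$.

Call a Kuhn–Tucker point $x^*$ *regular* if the active gradients are linearly independent, their multipliers $\mu_j^*$ are positive, and the Hessian of the Lagrangian is positive definite on the subspace orthogonal to these gradients.

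Throughout this section, $x^*$ is a regular accumulation point of $\{x_k\}$, with $I(x^*)=\{1,\dots,a\}$ and $a\ge1$. We put $p=n-a$ and $g_I=(g_1,\dots,g_a)$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend on neither $k$ nor the state.

Consider any splitting $x=(y,z)$ for which $\partial_zg_I(x^*)$ is nonsingular. Near $x^*$, the equations $g_I=0$ define a $C^3$ function $z=\zeta(y)$. Set

$$\varphi(y)=f(y,\zeta(y)),\qquad F(y)=(\zeta(y),\varphi(y)).$$

With $s=-g_I(x)$, the pair $(y,s)$ is a $C^3$ system of coordinates near $x^*$, in which $X$ is given by $s\ge0$. Let $\tilde f(y,s)$ denote $f$ in these coordinates, and let $E=f-f(x^*)$.

**LEMMA 4.1.** *We have $\nabla\varphi(y^*)=0$, and $\varphi''(y^*)$ is positive definite. There is a neighborhood $U$ of $x^*$ such that, on $X\cap U$,*

$$c\,(|y-y^*|^2+|s|)\le E\le C\,(|y-y^*|^2+|s|), \tag{4.1}$$

$$\langle\nabla\tilde f(y,s),(y-y^*,s)\rangle\ge cE. \tag{4.2}$$

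*Proof.* The Kuhn–Tucker conditions give $\partial_y\tilde f(y^*,0)=0$ and $\partial\tilde f/\partial s_j(y^*,0)=\mu_j^*>0$. On the active surface $f$ equals the Lagrangian, whose gradient vanishes at $x^*$. Hence $\varphi''(y^*)$ is the Hessian of the Lagrangian restricted to the tangent space, and is positive definite.

For $s\ge0$, the difference $\tilde f(y,s)-\varphi(y)$ lies between two positive multiples of $|s|$. This gives (4.1). Since $\partial_y\tilde f(y,s)=\nabla\varphi(y)+O(|s|)$, the left side of (4.2) is at least

$$c|y-y^*|^2+c|s|-C|s||y-y^*|.$$

On a small enough $U$, (4.2) follows. □

The next two propositions show that the polls alone bring the iterates well inside $\mathcal B_k$'s radius of $x^*$, and then reveal the active constraints.

**PROPOSITION 4.2.** *The whole sequence converges to $x^*$, and $|x_k-x^*|=O(r_k^2)$.*

*Proof.* Put $\epsilon_k=\sqrt{E(x_k)}$, which decreases to zero. By (4.1), $|x_k-x^*|\le C\epsilon_k$ whenever $x_k\in U$. Since $|x_{k+1}-x_k|\to0$, the sequence eventually remains in $U$, and so converges to $x^*$.

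In the coordinates $(y,s)$, move at unit speed along the segment from $x_k$ to $x^*$. By (4.1), the remaining distance is at most $C\sqrt E$. By (4.2), $\sqrt E$ therefore decreases at a rate bounded away from zero. Thus there is $x'\in X$ with

$$|x'-x_k|\le r_k/2,\qquad \sqrt{E(x')}\le\max(0,\epsilon_k-cr_k).$$

Lemma 3.1, with $t$ a large multiple of $r_k^4$, gives an accepted polled point within $O(r_k^4)$ of $x'$. Hence

$$\epsilon_{k+1}\le\max(0,\epsilon_k-cr_k)+Cr_k^2 .$$

Let $k$ be large. If $\epsilon_k>cr_k$, then $\epsilon_{k+1}\le\epsilon_k-cr_k/2$, and this cannot continue forever because $\sum r_k=\infty$. If $\epsilon_k\le cr_k$, then $\epsilon_{k+1}\le Cr_k^2\le cr_{k+1}$. The second case therefore occurs and then persists. □

Write $\hat g_j=g_j/|\nabla g_j(x^*)|$ and $\nu_j^*=\nabla\hat g_j(x^*)$ for $j\le a$.

**PROPOSITION 4.3.** *For $k$ large, Step 2 finds exactly $a$ vectors and, after renumbering the constraints, $\nu_j=\nu_j^*+O(\tau)$. The set $J$ is eventually constant, the corresponding $\partial_zg_I(x^*)$ is nonsingular, and $V^{-1}$ is bounded.*

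*Proof.* By Proposition 4.2, for $|w|\le1$,

$$\hat g_j(x_k+rw)/r=\langle\nu_j^*,w\rangle+O(r).$$

The inactive constraints hold on $\mathcal B_k$, and $r=o(\tau)$. Hence the list $(\nu_j^*)$ is admissible in Step 2(i), and the list found has at most $a$ members.

Let $\chi^*(w)=\max_j\langle\nu_j^*,w\rangle$ and $\chi(w)=\max_i\langle\nu_i,w\rangle$. Every $w$ with $|w|\le3/4$ is within $\tau$ of a polled vector. Since both lists are admissible, for such $w$ we have

$$\chi^*(w)\le-2\tau\ \Rightarrow\ \chi(w)<2\tau,\qquad \chi^*(w)\ge2\tau\ \Rightarrow\ \chi(w)>-2\tau. \tag{4.3}$$

Fix $j$. By linear independence, there are $c\le1/4$ and $\bar w$ with $|\bar w|\le1/4$ such that $\langle\nu_j^*,\bar w\rangle=0$ and $\langle\nu_l^*,\bar w\rangle\le-2c$ for $l\ne j$. The second implication in (4.3), applied at $\bar w+2\tau\nu_j^*$, gives an index $i$ with $\langle\nu_i,\bar w\rangle>-4\tau$. The first, applied at $\bar w+u-2\tau\nu_j^*$, then gives

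$$\langle\nu_i,u\rangle<8\tau\quad\text{whenever } |u|\le c,\ \langle\nu_j^*,u\rangle\le0 .$$

Let $b=\nu_i-\max(0,\langle\nu_i,\nu_j^*\rangle)\nu_j^*$. If $b\ne0$, taking $u=cb/|b|$ shows that $|b|<8\tau/c$. As $\nu_i$ and $\nu_j^*$ are unit vectors, $|\nu_i-\nu_j^*|\le16\tau/c$. Different $j$ thus give different $i$, which proves the first assertion.

It follows that each $|\det V_J|$ converges, and that the largest limit is positive. A set chosen as a maximizer at a late iteration is therefore kept forever. So $J$ is eventually constant, and its determinant is bounded away from zero. □

From now on, $k$ is large and the splitting is the final one. We charge $\log(1/q)$ for an accepted call and $\log(1/(1-q))$ for a refused call. If $A_N$ of the first $N$ calls are accepted and $R_N$ are refused, their total *cost* is

$$T_N=A_N\log\frac1q+R_N\log\frac1{1-q}.$$

For $q=1/2$, this is just $N$.

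**LEMMA 4.4.** *For $k$ large and $\ell\le5$, LOCATE$(y,\hat z,\Delta,\ell)$ has the following properties.*

(i) *Its cost is at most $a\ell\log(1/\eta)+O(1)$, and its trial points lie within $O(\Delta)$ of $(y,\hat z)$.*

(ii) *If it does not fail, it returns $F(y)+O(\eta^\ell\Delta)$.*

(iii) *It does not fail if $|\hat z-\zeta(y)|\le\Delta$ and its trial points lie in $\mathcal B_k$.*

*Proof.* A call of cost $\kappa$ multiplies the length of the bisection interval by $2^{-\kappa}$. Each bisection thus costs at most $\log(1/\eta)+O(1)$. Together with the boundedness of $V^{-1}$, this gives (i).

For the current $\hat z$, let

$$\psi(w)=\big(\hat g_j(y,\hat z+V^{-1}w)\big)_{j\le a},\qquad w^*=V(\zeta(y)-\hat z).$$

Then $\psi(w^*)=0$, and a test of $w$ is accepted exactly when $\psi(w)\le0$. All tested points, and the point $(y,\zeta(y))$, are within $O(r)$ of $x^*$. By Proposition 4.3, if each of $w,w'$ is a tested vector or $w^*$, then

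$$|\psi(w)-\psi(w')-(w-w')|_\infty\le\gamma|w-w'|_\infty,\qquad \gamma=O(\tau)=o(\eta). \tag{4.4}$$

To prove (ii), let $\Delta$ now denote its final value. The vector $w^j-w^0$ has $j$th component $4\Delta$ and all other components $-\Delta$. Since $\psi(w^0)\le0$, (4.4) gives $\psi_i(w^j)<0$ for $i\ne j$. The refusal of $w^j$ therefore means that $\psi_j(w^j)>0$, whence $\psi_j(w^0)\ge-5\Delta$. Thus $|\psi(w^0)|_\infty\le5\Delta$, and (4.4) yields $|w^0-w^*|=O(\Delta)$. As $f$ is locally Lipschitz, (ii) follows.

To prove (iii), note that the rows of $V$ have norm at most one, so that initially $|w^*|_\infty\le\Delta$. Suppose this holds at the start of a pass. In the $j$th bisection, (4.4) gives

$$\psi_i(w)\le-\Delta+3\gamma\Delta<0\quad(i\ne j),\qquad |\psi_j(w)-(t-w_j^*)|\le3\gamma\Delta .$$

Hence $t^--3\gamma\Delta\le w_j^*\le t^++3\gamma\Delta$ throughout, and

$$|v_j-w_j^*|\le\eta\Delta/2+3\gamma\Delta\le\eta\Delta .$$

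So $|w^*|_\infty\le\Delta$ holds again after the pass. At the final test, (4.4) gives $\psi(w^0)<0$ and $\psi_j(w^j)\ge\Delta-4\gamma\Delta>0$. □

Call a state *accurate* if

$$|y-y^*|\le\delta,\qquad \|S-\zeta'(y)\|\le\delta,\qquad |\hat z-\zeta(y)|\le\delta^2/\eta. \tag{4.5}$$

Since $\eta$ decreases with $k$, an accurate state is still accurate at the next iteration.

**LEMMA 4.5.** *For $k$ large, Step 3 does not fail, and $\|Q-F''(y)\|=O(\eta)$ whenever $|y-y^*|=O(r)$. A restart produces an accurate state.*

*Proof.* We have $|x_k-x^*|=O(\eta^4)$. Thus $z_k$ is within $O(h)\le Kh$ of each required value of $\zeta$, and all trial points are within $O(Kh)=o(r)$ of $x_k$. By Lemma 4.4, each $F_{il}$ is obtained with error $O(K\eta^8)$.

Since $F$ is $C^3$, the second differences have error $O(h+K\eta^2)$, and $F''$ varies by $O(r)$ over the stated region. This gives the estimate for $Q$. The first differences have error $O(h)$, so (4.5) holds with $\delta=Kh$. □

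The next proposition is the central step. Its first part assumes nothing about the accuracy of the incoming state.

**PROPOSITION 4.6.** *For $k$ large, the following hold for every cycle.*

(i) *If the cycle does not fail, it ends with an accurate state.*

(ii) *If it starts with an accurate state, it does not fail, and it submits an accepted point at which $E=O(\delta^2)$.*

*Proof.* Since $K^2\eta<1$, Step 3(ii) ensures that $\delta\le K\eta^3$ in every cycle.

Suppose that none of the calls to LOCATE fails. Then $|y-y^*|=O(r)$, and Lemma 4.4(ii) gives

$$F_0=F(y)+O(\eta\delta^2),\qquad F_i=F(y+\delta e_i)+O(K\eta\delta^2).$$

By Lemma 4.5 and Taylor's theorem, $G=F'(y)+O(K\eta\delta)$. Hence, for $|d|\le2\delta$,

$$M(d)=F(y+d)+O(K\eta\delta^2),\qquad M'(d)=F'(y+d)+O(K\eta\delta). \tag{4.6}$$

To prove (i), let $\delta^+=K^2\eta\delta$. The last component of $M$ is stationary at the chosen $d$, so $\nabla\varphi(y+d)=O(K\eta\delta)$. Strong convexity of $\varphi$ near $y^*$ gives

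$$|y+d-y^*|=O(K\eta\delta)\le\delta^+.$$

By (4.6), the new $S$ has error $O(K\eta\delta)\le\delta^+$. The new $\hat z$ has error $O(K\eta\delta^2)\le(\delta^+)^2/\eta$. This is (4.5) for the new state.

To prove (ii), assume (4.5). All trial points are then within $O(K\eta^3)=o(r)$ of $x_k$. The first LOCATE succeeds by Lemma 4.4(iii). So do the others, because

$$|F_0^z+\delta Se_i-\zeta(y+\delta e_i)|=O(\delta^2)\le K\delta^2 .$$

The last component of $M$ has Hessian $\varphi''(y^*)+O(\eta)$, and its gradient at zero is $\varphi''(y^*)(y-y^*)+O(K\eta\delta)$. It is therefore strictly convex, with minimizer $d=y^*-y+O(K\eta\delta)$. In particular, $|d|\le2\delta$.

Finally, the first LOCATE returns an objective value $\varphi(y)+O(\eta\delta^2)=f(x^*)+O(\delta^2)$. □

Let $\bar x_N$ be the best accepted point among the first $N$ calls.

**THEOREM 4.7.** *Assume H1 and H2′. If the iterates of Algorithm B accumulate at a regular point $x^*$ with $a\ge1$ active constraints, then $\bar x_N\to x^*$ and, with $D$ as in (1.2),*

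$$f(\bar x_N)-f(x^*)\le2^{-(1-o(1))T_N/D}.$$

*Proof.* During iteration $k$ we have $\bar x_N\in\mathcal B_k$, so convergence follows from Proposition 4.2.

Consider a late iteration. If it fails, the next one restarts, and does not fail by Lemma 4.5 and Proposition 4.6. If it does not fail, it leaves an accurate state with $\delta\le K^3\eta^4$, which is below the next restart threshold. The next iteration then neither restarts nor fails. Consequently, from some iteration on, there are no failures and no restarts, and all states are accurate.

By Lemma 4.4(i), a cycle of iteration $k$ costs at most

$$a(p+2)\log(1/\eta)+O(1)=D\log k+O(1).$$

It increases $\log(1/\delta^2)$ by $\log k-4\log\log k$. The ratio of these two quantities tends to $D$.

Steps 1 and 3 of all iterations up to $k$, together with one unfinished cycle, cost $O(k^{3n+1})$. This is negligible, because the cycles of iteration $k-1$ alone increase $\log(1/\delta^2)$ by at least $2^{k-1}$.

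Therefore, if $\delta$ is the parameter of the last cycle completed by call $N$,

$$T_N\le(D+o(1))\log(1/\delta^2).$$

By Proposition 4.6(ii), $f(\bar x_N)-f(x^*)=O(\delta^2)$, and the result follows. □

## 5. Optimality of the rate

Assume H2′, and let $x^*$ be any regular point of (P), with $I(x^*)=\{1,\dots,a\}$, $a\ge1$ and $p=n-a$. Let $\Theta$ be the ball of radius $\sigma$ about the origin in $\mathbb R\times\mathbb R^n$. For $\theta=(\theta_1,\dots,\theta_a)\in\Theta^a$, with $\theta_j=(\beta_j,u_j)$, replace the active constraints by

$$g_j^\theta(x)=g_j(x)+\beta_j+\langle u_j,x-x^*\rangle,\qquad j\le a.$$

Denote the resulting feasible set by $X_\theta$.

**LEMMA 5.1.** *There are $\sigma>0$ and a neighborhood $U$ of $x^*$ such that each perturbed problem has exactly one Kuhn–Tucker point $x^*(\theta)$ in $U$. This point is regular, has active set $\{1,\dots,a\}$, and depends continuously on $\theta$. Its multipliers satisfy $c\le\mu_j(\theta)\le C$. Uniformly in $\theta$, for $x\in X_\theta\cap U$,*

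$$|x-x^*(\theta)|^2+|g_I^\theta(x)|\le C\,\big(f(x)-f(x^*(\theta))\big). \tag{5.1}$$

*Proof.* Use the coordinates $(y,s)$ with $s=-g_I^\theta(x)$. The function $\tilde f(y,s,\theta)$ is $C^3$. Near $(y^*,0,0)$, its derivatives in the $s_j$ are uniformly positive and its Hessian in $y$ is uniformly positive definite. The implicit function theorem gives a critical point $y^*(\theta)$ of $\tilde f(\cdot,0,\theta)$. The multipliers there are the derivatives of $\tilde f$ in the $s_j$.

The proof of Lemma 4.1 now applies with uniform constants. Inequality (4.1) gives (5.1), and (4.2) excludes other Kuhn–Tucker points. □

By a *method* we mean any rule that chooses each call from the earlier answers and, after $N$ answers, names a point $\bar x_N$. It may know $f$ and the unperturbed $g_j$ completely, but it does not know $\theta$. Accepted calls thus tell it nothing beyond the fact of acceptance. Algorithm B is such a method.

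Let $\mathsf P$ denote normalized Lebesgue measure, on $\Theta$ or on $\Theta^a$. Define

$$W(x,\varepsilon)=\{\theta:\ x\in X_\theta\cap U,\ \ f(x)-f(x^*(\theta))\le\varepsilon\}.$$

**LEMMA 5.2.** *Fix $x$, $\varepsilon\le1$, an index $j$, and all $\theta_i$ with $i\ne j$. The set of $\theta_j$ for which $\theta\in W(x,\varepsilon)$ has measure at most $C\varepsilon^{(p+2)/2}$.*

*Proof.* If $\theta\in W(x,\varepsilon)$, then (5.1) and the Kuhn–Tucker conditions at $x^*(\theta)$ give

$$|g_j^\theta(x)|\le C\varepsilon,\qquad \Big|\nabla f(x)+\sum_{i\le a}\mu_i(\theta)\big(\nabla g_i(x)+u_i\big)\Big|\le C\sqrt\varepsilon .$$

Since $\mu_j(\theta)\ge c$, the vector $\nabla g_j(x)+u_j$ lies within $C\sqrt\varepsilon$ of the span of $\nabla f(x)$ and the vectors $\nabla g_i(x)+u_i$, $i\ne j$. This subspace has dimension at most $a$ and does not depend on $\theta_j$. Thus the bounded vector $u_j$ is confined to a set of volume $O(\varepsilon^{p/2})$. For each $u_j$, the first inequality confines $\beta_j$ to an interval of length $O(\varepsilon)$. □

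**THEOREM 5.3.** *Fix any method. For almost every $\theta\in\Theta^a$ and all sufficiently large $N$, if $\bar x_N\in X_\theta\cap U$, then*

$$f(\bar x_N)-f(x^*(\theta))\ \ge\ (N+1)^{-(n+4)}\binom N{A_N}^{-1/D}. \tag{5.2}$$

*For a measurable randomized method, the same holds almost surely.*

*Proof.* By Fubini's theorem, it suffices to treat deterministic methods. Fix $N$ and $A\le N$. There are $\binom NA$ strings of $N$ answers containing $A$ acceptances. Each string determines the trial points $\xi_1,\dots,\xi_N$ and the point $\bar x_N$.

Fix a string and an index $j\le a$. The conditions $g_j^\theta(\xi_i)\le0$, $i=1,\dots,N$, define $N$ half-spaces in the variable $\theta_j\in\mathbb R^{n+1}$. Classify the $\theta_j$ according to which of these conditions hold. A slight decrease of $\beta_j$ preserves the class and moves $\theta_j$ off all the bounding hyperplanes. The number of classes is therefore at most the number of regions cut out by $N$ hyperplanes, which is at most

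$$\sum_{i\le n+1}\binom Ni\le(N+1)^{n+1}.$$

Whether $\theta$ produces the given string depends only on the classes of $\theta_1,\dots,\theta_a$. Consequently the event $\{A_N=A\}$ is a disjoint union of

$$L\le\binom NA(N+1)^{a(n+1)}$$

product sets $\Gamma=\Gamma_1\times\dots\times\Gamma_a$, on each of which $\bar x_N$ is constant.

For one such $\Gamma$, choose $j$ to maximize $\mathsf P(\Gamma_j)$, so that $\mathsf P(\Gamma_j)\ge\mathsf P(\Gamma)^{1/a}$. Integrating first over $\theta_j$ and using Lemma 5.2, we obtain

$$\mathsf P\big(\Gamma\cap W(\bar x_N,\varepsilon)\big)\le C\varepsilon^{(p+2)/2}\prod_{i\ne j}\mathsf P(\Gamma_i)\le C\varepsilon^{(p+2)/2}\,\mathsf P(\Gamma)^{1-1/a}.$$

Since the sets $\Gamma$ are disjoint, Hölder's inequality gives $\sum_\Gamma\mathsf P(\Gamma)^{1-1/a}\le L^{1/a}$. Hence

$$\mathsf P\{A_N=A,\ \theta\in W(\bar x_N,\varepsilon)\}\le C\varepsilon^{(p+2)/2}\binom NA^{1/a}(N+1)^{n+1}.$$

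Take $\varepsilon=(N+1)^{-(n+4)}\binom NA^{-1/D}$. Since $(p+2)/(2D)=1/a$ and $(p+2)/2\ge1$, the last bound is at most $C(N+1)^{-3}$. This is summable over all pairs $A\le N$, and the Borel–Cantelli lemma completes the proof. □

Let $H(q)=-q\log q-(1-q)\log(1-q)$, and write $E_N=f(\bar x_N)-f(x^*(\theta))$.

**COROLLARY 5.4.** *Fix a method. For almost every $\theta$ for which $\bar x_N$ eventually lies in $X_\theta\cap U$, the following hold.*

(i) *For every $q\in(0,1)$, $E_N\ge2^{-T_N/D-O(\log N)}$. In particular, $E_N\ge2^{-N/D-O(\log N)}$.*

(ii) *If $A_N/N\to q\in(0,1)$, then $\liminf N^{-1}\log E_N\ge-H(q)/D$.*

(iii) *If convergence is superlinear in the number of accepted calls, in the sense that $E_N^{1/A_N}\to0$, then $R_N/A_N\to\infty$.*

(iv) *If the method is Algorithm B with parameter $q$, and its iterates accumulate at $x^*(\theta)$, then*

$$A_N/N\to q,\qquad E_N^{1/N}\to2^{-H(q)/D}.$$

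*Proof.* Put $\alpha=A_N/N$. We have

$$\log\binom N{A_N}\le NH(\alpha),\qquad T_N=N\big(H(\alpha)+\mathrm{KL}(\alpha\|q)\big),$$

where the Kullback–Leibler divergence $\mathrm{KL}(\alpha\|q)$ is nonnegative and vanishes only at $\alpha=q$. Statements (i) and (ii) now follow from (5.2). By (i), $\log(1/E_N)=O(N)$, which gives (iii).

For (iv), Theorems 4.7 and 5.3 together give

$$(1-o(1))\big(H(\alpha)+\mathrm{KL}(\alpha\|q)\big)\le\frac DN\log\frac1{E_N}\le H(\alpha)+o(1).$$

Hence $\mathrm{KL}(\alpha\|q)\to0$, so $\alpha\to q$, and the middle term tends to $H(q)$. □

*Remark.* The accumulation hypothesis in (iv) holds for all sufficiently small $\theta$ if $x_0$ is strictly feasible and close to $x^*$, and $k_0$ is large. Indeed, by (5.1), the points of $X_\theta\cap U$ with $f\le f(x_0)$ then lie in a small ball about $x^*$, and a step of length at most $1/k_0$ from this ball stays in $U$. The iterates therefore remain in the ball, and Theorem 3.2 and Lemma 5.1 apply.

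## 6. Remarks on implementation

Given any positive prices for accepted and refused calls, there is exactly one $q$ for which $T_N$ is proportional to the total price. With that $q$, Algorithm B has the optimal asymptotic rate per unit price, in the sense of Theorem 4.7 and Corollary 5.4(i). The rate depends on the problem only through $n$ and $a$. The multipliers, the curvatures and the inactive constraints affect only lower order terms.

The algorithm was designed to determine this rate, and we have not tested it numerically. Its cycles are simple, consisting of $a(n-a+2)$ bisections, a few checks and one Newton step. The poll, however, takes of order $k^{3n}$ calls, and the $o(1)$ term in Theorem 4.7 tends to zero very slowly. A practical version would need a cheaper way to identify the active normals. It would also be of interest to find the optimal rate without strict complementarity or linear independence, and for simulators that name one violated constraint when they refuse a point.
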